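# The maximum principle for periodic systems with and without closed range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex control problems for linear periodic systems in Hilbert spaces, with a bounded control operator and an interiority condition on the control constraints. The maximum principle holds for all such data with a continuous adjoint state if and only if a Hautus inequality holds uniformly at the frequencies $2k\pi/T$. Under uniform interiority and a weaker condition on the system, we prove it with an adjoint state which is a formal Fourier series. This covers the internally controlled wave equation for every bounded domain, open control region and period. A three dimensional tracking example shows that interiority in $L^\infty$ instead of $L^2$ need not give an integrable adjoint state.

**Keywords**

Periodic control, maximum principle, Hautus inequality, small divisors, periodic wave equation

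## 1 INTRODUCTION

The subject of this paper is the problem

*Minimize*

$$J(y,u)=\int_0^T \big(g(Cy(t)-z_d(t))+h(u(t))\big)\,dt \tag{1}$$

*over all $u\in L^2(0,T;U)$ and all $T$-periodic solutions $y$ of*

$$\frac{d^\nu y}{dt^\nu}+Ay=Bu+f. \tag{2}$$

The spaces $H,U,Z$ are real Hilbert spaces, $B\in L(U,H)$, $C\in L(H,Z)$, $f\in L^2(0,T;H)$ and $z_d\in C([0,T];Z)$. Either $\nu=1$ and $-A$ generates a $C_0$-semigroup on $H$, or $\nu=2$ and $A$ is self-adjoint and nonnegative. The function $g:Z\to\mathbb R$ is convex and continuous, and $h:U\to(-\infty,+\infty]$ is convex and lower semicontinuous, with nonempty domain $D(h)$. A solution $(y,u)$ of (2) is called *admissible* if $h(u)\in L^1(0,T)$.

Barbu (1996, Theorem 2) proved the maximum principle for $\nu=1$, $z_d=0$ under three assumptions. The pair $(A,B)$ is $p$-stabilizable, so that after a feedback the periodic operator has closed range of finite codimension. The adjoint system has a unique continuation property. Finally, $f$ is cancelled by a continuous control with values in $\operatorname{int}D(h)$. The developments in Barbu (1997b), Gao and Pavel (1998) and Barbu and Precupanu (2012) also rest on closed range assumptions. For nonlinear problems with endpoint constraints the same role is played by finite codimensionality; see Li and Yong (1995) and Liu et al. (2020, 2021), where it is related to a priori estimates.

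We determine exactly when Barbu's conclusion holds, and prove a maximum principle for a class of systems where it may fail.

Theorem 1 shows that a uniform Hautus inequality is necessary and sufficient for that conclusion to hold for all data which admit a control lying in $\operatorname{int}D(h)$ almost everywhere. No feedback, finite dimensionality or unique continuation is involved. Theorems 2, 3 and 4 of Barbu (1996) are special cases.

Theorem 2 dispenses with the closed range of the periodic control system. It assumes uniform interiority and a property of $(A,B)$ which holds for differential operators with compact resolvent controlled on an open set. The adjoint state $p$ is then a formal Fourier series and may fail to be a distribution. Nevertheless $B^*p$ is an integrable function, and the maximum condition holds pointwise. For the wave equation this gives a maximum principle with no geometric or arithmetic hypothesis (Theorem 3).

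Barbu (1996) ends by noting that for the one dimensional wave equation interiority in $L^\infty$ is enough (Barbu (1997a)), and leaves general domains open. Theorem 4 gives a negative answer for a time dependent target in a Lipschitz domain of $\mathbb R^3$.

The link between closed range and Lagrange multipliers is classical. Resolvent bounds at the frequencies $2k\pi/T$ go back to Prüss (1984), and Muha et al. (2026) relate their growth to the loss of derivatives in uncontrolled periodic problems. Adjoint states outside the state space appear, for time and norm optimal problems, in Fattorini (2005).

We write $|\cdot|$ and $(\cdot,\cdot)$ for the norms and scalar products of $H,U,Z$ and of their complexifications, and $\|\cdot\|_r$ for $L^r$ norms on $(0,T)$. Ranges and null spaces are denoted by $R(\cdot)$ and $N(\cdot)$, and positive constants by $c$.

## 2 LINEAR PERIODIC OPERATORS AND HAUTUS INEQUALITIES

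For $k\in\mathbb Z$ put $\mu_k=2k\pi/T$ and $L_k=(i\mu_k)^\nu I+A$. The Fourier coefficients of $y$ are $y_k=T^{-1}\int_0^Te^{-i\mu_kt}y(t)\,dt$. Define the operator $\mathcal L$ in $L^2(0,T;H)$ by

$$\mathcal Ly=f\quad\text{iff}\quad y_k\in D(A),\ \ L_ky_k=f_k,\quad\forall k\in\mathbb Z. \tag{3}$$

It is closed and densely defined, and the trigonometric polynomials with coefficients in $D(A)$ form a core. Its adjoint is given by (3) with $L_k^*$ in place of $L_k$. Equation (2) means $\mathcal Ly=Bu+f$. Testing with functions $e^{i\mu_kt}x$ and using the core, one sees that this is the notion of weak solution in Barbu (1996).

**Proposition 1** *The elements of $D(\mathcal L)$ are continuous and periodic, and*

$$\|y\|_\infty\le c\,(\|y\|_2+\|\mathcal Ly\|_2),\quad\forall y\in D(\mathcal L). \tag{4}$$

*The same is true for $\mathcal L^*$.*

**Proof.** It suffices to prove (4) for a trigonometric polynomial $y$. Let $f=\mathcal Ly$. If $\nu=1$, we average over $s\in(0,T)$ the identity

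$$y(t)=e^{-As}y(t-s)+\int_0^se^{-A\tau}f(t-\tau)\,d\tau .$$

For $\mathcal L^*$ we reverse time. If $\nu=2$, then $\mathcal L^*=\mathcal L$ and

$$2\cos(sA^{1/2})y(t)=y(t+s)+y(t-s)-\int_0^s\frac{\sin((s-\tau)A^{1/2})}{A^{1/2}}\big(f(t+\tau)+f(t-\tau)\big)d\tau .$$

For $s\le T$ the operator under the integral has norm at most $T$. Since $\int_0^T\cos^2(s\lambda)\,ds\ge T/4$ for all real $\lambda$, we obtain (4) by taking $L^2$ norms in $s$ and using the spectral theorem. $\square$

For $x\in D(A^*)$ set

$$[x]_k=(|L_k^*x|^2+|B^*x|^2)^{1/2},\qquad N_k=\{x\in D(A^*);\ [x]_k=0\}.$$

Let $M_k\in[0,\infty]$ and, for $v\in U$, $\kappa_k(v)\in[0,|v|]$ be the best constants in

$$\operatorname{dist}(x,N_k)\le M_k[x]_k,\qquad |(B^*x,v)|\le\kappa_k(v)[x]_k,\qquad\forall x\in D(A^*). \tag{5}$$

**Definition 1** *The pair $(A,B)$ is called $p$-closed if $\sup_kM_k<\infty$. It is called $p$-regular if each $M_k$ is finite and the set*

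$$U_0=\Big\{v\in U;\ \sum_k\kappa_k(v)^2<\infty\Big\}$$

*is dense in $U$.*

Consider the closed operators $\Lambda_k(y,u)=L_ky-Bu$ and $\Lambda(y,u)=\mathcal Ly-Bu$. We have $[x]_k=|\Lambda_k^*x|$. By the closed range theorem (Kato (1976), Section IV.5), $M_k$ is finite if and only if $R(\Lambda_k)$ is closed, and $M_k$ is also the best constant in

$$\operatorname{dist}(w,N(\Lambda_k))\le M_k|\Lambda_kw|,\quad\forall w\in D(\Lambda_k). \tag{6}$$

Let $\mathcal N=N(\Lambda^*)=\{p;\ p_k\in N_k,\ \forall k\}$. By Parseval's identity, $(A,B)$ is $p$-closed if and only if

$$\|p\|_2\le c\,(\|\mathcal L^*p\|_2+\|B^*p\|_2),\quad\forall p\in D(\mathcal L^*)\cap\mathcal N^\perp , \tag{7}$$

that is, if and only if $R(\Lambda)$, or equivalently $R(\Lambda^*)$, is closed.

**Proposition 2** *The pair $(A,B)$ is $p$-closed in each of the following cases:*

*(a) $R(\mathcal L+BF)$ is closed and of finite codimension for some $F\in L(H,U)$;*

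*(b) $R(\mathcal L)$ is closed and $\|p\|_2\le c\|B^*p\|_2$ on $N(\mathcal L^*)$.*

*It is $p$-regular in each of the following cases:*

*(c) it is $p$-closed;*

*(d) $A$ has compact resolvent and $\{v\in U;\ Bv\in D(A),\ ABv\in R(B)\}$ is dense in $U$.*

**Proof.** In case (a), $R(\Lambda)$ contains a closed subspace of finite codimension, so it is closed.

In case (b), write $p=p^1+p^2$ with $p^2\in N(\mathcal L^*)$ and $p^1\perp N(\mathcal L^*)$. Then $\|p^1\|_2\le c\|\mathcal L^*p\|_2$ and $\|p^2\|_2\le c(\|B^*p\|_2+\|p^1\|_2)$, which gives (7).

In case (c), apply (4) and (7) to a finite sum $p=\sum x_ke^{i\mu_kt}$ with $x_k\in D(A^*)\cap N_k^\perp$. We get

$$\Big|\sum(B^*x_k,v)\Big|=|(B^*p(0),v)|\le c|v|\Big(\sum[x_k]_k^2\Big)^{1/2}.$$

Optimizing over the $x_k$ gives $\sum\kappa_k(v)^2\le c^2|v|^2$, so $U_0=U$.

In case (d), $L_k$ is a Fredholm operator, so $R(\Lambda_k)$ is closed. If $ABv=Bw$, then

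$$(L_k^*x,Bv)=(-i\mu_k)^\nu(B^*x,v)+(B^*x,w).$$

Hence $\kappa_k(v)\le|\mu_k|^{-\nu}(|Bv|+|w|)$ for $k\ne0$, and $v\in U_0$. $\square$

**Proposition 3** *If $(A,B)$ is $p$-closed, there are $c,\delta>0$ such that for every set $E\subset(0,T)$ of measure at least $T-\delta$,*

$$\|p\|_\infty\le c\Big(\|\mathcal L^*p\|_2+\int_E|B^*p|\,dt\Big),\quad\forall p\in D(\mathcal L^*)\cap\mathcal N^\perp. \tag{8}$$

**Proof.** By (4) and (7), $\|p\|_\infty\le c_1(\|\mathcal L^*p\|_2+\|B^*p\|_2)$. Moreover,

$$\|B^*p\|_2\le\Big(\|B\|\,\|p\|_\infty\int_E|B^*p|\,dt\Big)^{1/2}+\delta^{1/2}\|B\|\,\|p\|_\infty .$$

We choose $\delta$ with $c_1\delta^{1/2}\|B\|\le1/2$ and use Young's inequality. $\square$

## 3 THE MAXIMUM PRINCIPLE

The hypothesis on the data in this section is

(j) There is an admissible pair $(\bar y,\bar u)$ with $\bar u(t)\in\operatorname{int}D(h)$, a.e. $t\in(0,T)$.

In particular, (j) holds for the quadratic problem

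$$\operatorname{Min}\{\tfrac12\|y\|_2^2+\tfrac12\|u\|_2^2;\ \mathcal Ly=Bu+f\},\qquad f\in R(\Lambda). \tag{9}$$

Its optimal pair is the unique $w\in D(\Lambda)\cap N(\Lambda)^\perp$ with $\Lambda w=f$.

**Theorem 1** *Let $(A,B)$ be $p$-closed and let (j) hold. An admissible pair $(y^*,u^*)$ is optimal in problem (1) if and only if there are $p\in D(\mathcal L^*)\subset C([0,T];H)$ and $\eta\in L^\infty(0,T;Z)$ such that*

$$\mathcal L^*p=-C^*\eta, \tag{10}$$

$$\eta(t)\in\partial g(Cy^*(t)-z_d(t)),\quad\text{a.e. }t\in(0,T), \tag{11}$$

$$B^*p(t)\in\partial h(u^*(t)),\quad\text{a.e. }t\in(0,T). \tag{12}$$

*If $(A,B)$ is not $p$-closed, then for some $f\in R(\Lambda)$ the optimal pair of (9) admits no such $p$.*

A $p$-stabilizable pair satisfies (a) of Proposition 2, by Corollary 1 of Barbu (1996). The hypotheses of his Theorems 3 and 4 give (a) and (b), respectively. If $f=Bf_0$ with $f_0$ continuous and $-f_0(t)\in\operatorname{int}D(h)$, which is the sign used in his proof, then $(0,-f_0)$ satisfies (j). If $h$ is finite, every admissible pair does. Thus Theorem 1 contains these three results.

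We first construct approximate adjoint states by a variant of the penalization in Barbu (1996). The Moreau regularization of $h$ is

$$h_\varepsilon(u)=\inf_v\{h(v)+(2\varepsilon)^{-1}|u-v|^2\}.$$

We use the following standard facts, and their analogues for $g$ (Brezis (1973), Chapter II). The function $h_\varepsilon$ is convex, has a Lipschitz gradient and increases to $h$ as $\varepsilon\downarrow0$. We have $|\nabla h_\varepsilon(u)|\le|\xi|$ for all $\xi\in\partial h(u)$. If $\varepsilon_n\to0$, $u^n\to u$ strongly and $\nabla h_{\varepsilon_n}(u^n)\to\xi$ weakly in $L^2(0,T;U)$, then $\xi\in\partial h(u)$ a.e.

**Lemma 1** *Let $(y^*,u^*)$ be optimal and let $E\subset(0,T)$ be measurable. Assume that there are an admissible pair $(\bar y,\bar u)$, $\rho>0$ and $\gamma\in L^1(E)$ such that, for a.e. $t\in E$,*

$$h(\bar u(t)+\rho w)\le\gamma(t),\quad\forall w\in U,\ |w|\le1. \tag{13}$$

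*Then there are $\eta\in L^\infty(0,T;Z)$ satisfying (11), and sequences $\varepsilon_n\to0$, $u^n\in L^2(0,T;U)$ and $p^n\in D(\mathcal L^*)\cap\mathcal N^\perp$ such that, with $\xi^n=\nabla h_{\varepsilon_n}(u^n)$,*

$$u^n\to u^*,\quad B^*p^n-\xi^n\to0\quad\text{in }L^2(0,T;U)\text{ and a.e.}, \tag{14}$$

$$\mathcal L^*p^n\to-C^*\eta\quad\text{weakly in }L^2(0,T;H), \tag{15}$$

$$\sup_n\int_E|B^*p^n|\,dt<\infty. \tag{16}$$

**Proof.** For $0<\varepsilon\le1$ let $J_\varepsilon$ be the functional (1) with $g_\varepsilon,h_\varepsilon$ in place of $g,h$. Then $J_\varepsilon\ge J_1$, and $J_1$ has a continuous affine minorant. Since $\mathcal L$ is closed, the functional

$$J_\varepsilon(y,u)+\tfrac12\|y-y^*\|_2^2+\tfrac12\|u-u^*\|_2^2+\tfrac1{2\varepsilon}\|\mathcal Ly-Bu-f\|_2^2 \tag{17}$$

has a minimizer $(y^\varepsilon,u^\varepsilon)$. Its minimum is at most $J(y^*,u^*)$. Hence $(y^\varepsilon,u^\varepsilon)$ is bounded in $L^2$, and $r^\varepsilon=\mathcal Ly^\varepsilon-Bu^\varepsilon-f\to0$ in $L^2$.

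Let $(\tilde y,\tilde u)$ be the weak limit along a sequence $\varepsilon\to0$. It solves (2), and along this sequence

$$\liminf J_\varepsilon(y^\varepsilon,u^\varepsilon)\ge\sup_{\lambda>0}J_\lambda(\tilde y,\tilde u)=J(\tilde y,\tilde u)\ge J(y^*,u^*).$$

In view of (17), $(y^\varepsilon,u^\varepsilon)\to(y^*,u^*)$ strongly in $L^2$. By (4), $y^\varepsilon\to y^*$ uniformly.

The map $\partial g$ is bounded near the compact range of $Cy^*-z_d$. So $\eta^\varepsilon=\nabla g_\varepsilon(Cy^\varepsilon-z_d)$ is bounded in $L^\infty$ for small $\varepsilon$. Along a sequence it converges weakly in $L^2$ to some $\eta\in L^\infty$ satisfying (11).

Put $p^\varepsilon=r^\varepsilon/\varepsilon$ and $\xi^\varepsilon=\nabla h_\varepsilon(u^\varepsilon)$. The Euler equations of (17) show that $p^\varepsilon\in D(\mathcal L^*)$ and

$$\mathcal L^*p^\varepsilon=-C^*\eta^\varepsilon-(y^\varepsilon-y^*),\qquad B^*p^\varepsilon=\xi^\varepsilon+u^\varepsilon-u^* .$$

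This gives (14) and (15) on a subsequence. Since $B(u^\varepsilon-\bar u)=\mathcal L(y^\varepsilon-\bar y)-\varepsilon p^\varepsilon$, we also have

$$\int_0^T(B^*p^\varepsilon,u^\varepsilon-\bar u)\,dt\le\int_0^T(\mathcal L^*p^\varepsilon,y^\varepsilon-\bar y)\,dt\le c .$$

Therefore $\int_0^T(\xi^\varepsilon,u^\varepsilon-\bar u)\,dt\le c$.

Extend $\gamma$ by $h(\bar u)$ outside $E$. The convexity of $h_\varepsilon$, the inequalities $h_1\le h_\varepsilon\le h$ and (13) yield

$$\rho\,1_E|\xi^\varepsilon|\le\gamma-h_1(u^\varepsilon)+(\xi^\varepsilon,u^\varepsilon-\bar u),\quad\text{a.e. in }(0,T).$$

Integration gives (16). Finally, we replace $p^\varepsilon$ by its projection on $\mathcal N^\perp$, which changes neither $\mathcal L^*p^\varepsilon$ nor $B^*p^\varepsilon$. $\square$

**Proof of Theorem 1.** If (10)–(12) hold and $(y,u)$ is admissible, then

$$J(y,u)-J(y^*,u^*)\ge\int_0^T\big(-(\mathcal L^*p,y-y^*)+(p,B(u-u^*))\big)dt=0 .$$

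Now let $(y^*,u^*)$ be optimal, and take $\delta$ from Proposition 3. By (j) and Lusin's theorem there is a compact set $E$ of measure at least $T-\delta$ on which $\bar u$ is continuous with values in $\operatorname{int}D(h)$. Since $h$ is continuous on $\operatorname{int}D(h)$, it is bounded on a uniform neighbourhood of the compact set $\bar u(E)$. Thus (13) holds and Lemma 1 applies.

By (8), (15) and (16), $\{p^n\}$ is bounded in $C([0,T];H)$. On a subsequence $p^n\to p$ weakly in $L^2$, and then $\xi^n\to B^*p$ weakly in $L^2$. Now (15) gives (10), and (14) gives (12).

For the last assertion, suppose that $p$ exists for problem (9) whenever $f\in R(\Lambda)$. For this problem (10)–(12) read $\Lambda^*p=-(y^*,u^*)$. Hence

$$D(\Lambda)\cap N(\Lambda)^\perp\subset R(\Lambda^*).$$

Let $w\in N(\Lambda)^\perp$. Since $I+\Lambda^*\Lambda$ is onto, $w=x+\Lambda^*\Lambda x$ for some $x\in D(\Lambda^*\Lambda)$. Then $x\in N(\Lambda)^\perp$, so both $x$ and $w$ belong to $R(\Lambda^*)$. Thus $R(\Lambda^*)=N(\Lambda)^\perp$ is closed, and $(A,B)$ is $p$-closed. $\square$

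## 4 THE MAXIMUM PRINCIPLE WITHOUT CLOSED RANGE

We now use the uniform version of (j):

(jj) Condition (13) holds with $E=(0,T)$, for some admissible $(\bar y,\bar u)$, $\rho>0$ and $\gamma\in L^1(0,T)$.

This is satisfied if some admissible control is continuous on $[0,T]$ with values in $\operatorname{int}D(h)$, as in Barbu (1996). It is also satisfied in problem (9).

**Theorem 2** *Let $(A,B)$ be $p$-regular and let (jj) hold. If $(y^*,u^*)$ is optimal in problem (1), then there are $\eta\in L^\infty(0,T;Z)$ satisfying (11), $\xi\in L^1(0,T;U)$ and $p_k\in D(A^*)$ such that*

$$L_k^*p_k=-C^*\eta_k,\qquad B^*p_k=\xi_k,\qquad\forall k\in\mathbb Z, \tag{18}$$

$$\xi(t)\in\partial h(u^*(t)),\quad\text{a.e. }t\in(0,T). \tag{19}$$

*One can take $|p_k|\le cM_k$. Conversely, if $D(h)$ is bounded, or if $h(u)\le c(1+|u|^2)$ on $U$, then every admissible pair satisfying (11), (18) and (19) is optimal.*

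In other words, the formal series $p=\sum p_ke^{i\mu_kt}$ solves (10), and $B^*p$ is an integrable function satisfying (12).

**Proof.** Apply Lemma 1 with $E=(0,T)$. It bounds $\xi^n$ only in $L^1$, so we must exclude concentration in time.

By (15) and (16), $[p^n_k]_k\le c$ for all $n$ and $k$. Since $p_k^n\perp N_k$, it follows from (5) that

$$|p_k^n|\le cM_k,\qquad|(B^*p^n_k,v)|\le c\,\kappa_k(v),\quad\forall v\in U. \tag{20}$$

Let $v\in U_0$. By (20), the Fourier coefficients of the scalar functions $(B^*p^n(\cdot),v)$ are dominated by a fixed square summable sequence. These functions therefore form a relatively compact subset of $L^2(0,T)$. By (14), so do the functions $(\xi^n(\cdot),v)$.

Let $V$ be a closed separable subspace of $U$ containing almost all values of every $\xi^n$. Since $U_0$ is dense, there is a sequence $\{v_j\}\subset U_0$ whose closure contains $V$. By a diagonal process we may assume that, for all $j$ and $k$,

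$$(\xi^n,v_j)\to\varphi_j\ \text{ in }L^2(0,T)\text{ and a.e.},\qquad p^n_k\to p_k\ \text{ weakly}. \tag{21}$$

By (14), (16) and Fatou's lemma, $\theta(t)=\liminf|\xi^n(t)|$ is integrable. So for a.e. $t$ there is a subsequence, depending on $t$, along which $\xi^n(t)$ converges weakly to some $\xi(t)\in V$ with $|\xi(t)|\le\theta(t)$. By (21),

$$(\xi(t),v_j)=\varphi_j(t),\quad\forall j .$$

These equations determine $\xi(t)$ and show that $\xi$ is weakly measurable. As $V$ is separable, $\xi\in L^1(0,T;U)$.

For $\varepsilon_n\le\lambda$ and all $v\in U$ we have

$$h_\lambda(u^n(t))+(\xi^n(t),v-u^n(t))\le h(v).$$

We pass to the limit along the subsequence attached to $t$, using $u^n(t)\to u^*(t)$, and then let $\lambda\to0$. This proves (19).

The first equation in (18) follows from (15) and (21), because $L_k^*$ is closed. By (14) and (21), $\xi^n_k\to B^*p_k$ weakly. Hence $B^*p_k$ lies in the complexification of $V$, and

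$$(B^*p_k,v_j)=(\varphi_j)_k=(\xi_k,v_j),\quad\forall j .$$

This is the second equation in (18). The bound on $p_k$ follows from (20).

For the converse, let $(y,u)$ be admissible and put $z=y-y^*$, $w=u-u^*$. Since $L_kz_k=Bw_k$, (18) gives $(\eta_k,Cz_k)+(\xi_k,w_k)=0$ for all $k$. If $F_N$ denotes the Fejér kernel with integral one, then

$$\int_0^T\big((F_N*\eta,Cz)+(F_N*\xi,w)\big)dt=0 .$$

If $D(h)$ is bounded, then $w\in L^\infty$. If $h$ has quadratic growth, then $|\xi|\le c(1+|u^*|)$ by (19), so $\xi\in L^2$. In either case we may let $N\to\infty$, and (11), (19) give $J(y,u)\ge J(y^*,u^*)$. $\square$

The growth allowed for $p_k$ is nearly attained.

**Corollary 1** *Let $(A,B)$ be $p$-regular. There is $f\in R(\Lambda)$ such that, in problem (9), every solution of (11), (18), (19) satisfies $|p_k|\ge M_k/(2k)$ whenever $k\ge1$ and $M_k\ge1$. Consequently, $p$ can be taken to be an $H$-valued periodic distribution for all data satisfying (jj) if and only if $M_k$ grows at most polynomially.*

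**Proof.** For each such $k$, the optimality of $M_k$ in (6) provides $w_k\in D(\Lambda_k)\cap N(\Lambda_k)^\perp$ with $|w_k|=1/k$ and $|\Lambda_kw_k|\le2/(kM_k)$. Put $w_{-k}=\overline{w_k}$ and let the other coefficients vanish. Then $w=\sum w_ke^{i\mu_kt}$ is the optimal pair of (9) for $f=\Lambda w$. The optimality system reads $\Lambda_k^*p_k=-w_k$, whence

$$k^{-2}=|(p_k,\Lambda_kw_k)|\le2|p_k|/(kM_k).\qquad\square$$

**Examples.**

**1°. Locally distributed controllers.** Let $\Omega\subset\mathbb R^n$ be bounded and open, $H=U=L^2(\Omega;\mathbb R^d)$ and $Bu=mu$. Here $m\in C(\overline\Omega)$, or $m$ is the characteristic function of an open set. Assume that $A$ has compact resolvent and is local, in the sense that $\varphi\in D(A)$ and $\operatorname{supp}A\varphi\subset\operatorname{supp}\varphi$ for all $\varphi\in C_0^\infty(\Omega;\mathbb R^d)$.

Put $\omega=\{x\in\Omega;\ m(x)\ne0\}$. The functions $v=\varphi/m+v_0$, with $\varphi\in C_0^\infty(\omega;\mathbb R^d)$ and $v_0=0$ on $\omega$, are dense in $U$. They satisfy $Bv=\varphi$ and $ABv=B(A\varphi/m)$. By Proposition 2(d), the pair $(A,B)$ is $p$-regular for every $T$. This applies to the heat, Schrödinger, wave and plate equations with Dirichlet conditions.

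**2°. Two identical strings with one controller.** Let $\nu=2$, $T=2\pi$, $H=L^2(0,\pi)^2$, $A=-d^2/dx^2$ with Dirichlet conditions, and $Bu=(u,u)$ for $u\in L^2(0,\pi)$. The sum of the two components is fully controlled. For their difference, the divisors $j^2-k^2$ are integers. Hence $R(\Lambda)$ is closed and Theorem 1 applies. Since $\mathcal N$ is infinite dimensional, neither (a) nor (b) of Proposition 2 holds.

**3°. The density of $U_0$ cannot be omitted.** Let $\nu=1$, $T=2\pi$, and let $A=d/dx$ in the space $H$ of $2\pi$-periodic $L^2$ functions with mean zero. Take $U=\mathbb R$, $Bu=ub$ with $b=\sum_{j\ge1}j^{-1}\sin jx$, and $f=\frac12b\cos t$. Let $g=0$, and let $h(u)=-u$ on $[-1,1]$ and $h=+\infty$ elsewhere. Then (jj) holds with $\bar u=-\frac12\cos t$, all $M_k$ are finite, and all $N_k$ are trivial.

For $k\neq0$ the range of $L_k$ is orthogonal to $e^{-ikx}$, while $b$ is not. So (2) is solvable exactly when $u+\frac12\cos t$ is constant, and the optimal control is $u^*=\frac12-\frac12\cos t$. Since $|u^*|<1$ a.e., (19) forces $\xi=-1$. But (18) with $k=0$ gives $p_0=0$ and $\xi_0=0$. Thus the conclusion of Theorem 2 fails.

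## 5 THE OPTIMAL CONTROL OF THE WAVE EQUATION

Let $\Omega$ and $m$ be as in Example 1°, and put $Q=\Omega\times(0,T)$. We consider problem (1) for the system

$$y_{tt}-\Delta y=m(x)u+f\ \text{ in }\Omega\times\mathbb R,\qquad y=0\ \text{ on }\partial\Omega\times\mathbb R,\qquad y(x,t+T)=y(x,t). \tag{22}$$

Thus $\nu=2$, $H=U=L^2(\Omega)$, and $A=-\Delta$ with $D(A)=\{y\in H_0^1(\Omega);\ \Delta y\in L^2(\Omega)\}$.

**Theorem 3** *(i) For every $\Omega$, $m$ and $T$, the conclusions of Theorem 2 hold for (22) under Hypothesis (jj).*

*(ii) If $\Omega=(0,\pi)^n$ and $m\not\equiv0$, then for every $T$, under Hypothesis (j), the optimal pairs are characterized by (10)–(12) with $p\in C([0,T];L^2(\Omega))$.*

*(iii) Let $\Omega$ be the unit disc, and let $m\not\equiv0$ have compact support in $\Omega$. For every $T$ in a dense $G_\delta$ subset of $(0,\infty)$ there is $f$ such that the adjoint state of problem (9) is not an $L^2(\Omega)$-valued distribution.*

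Barbu (1996) treats the cube when $T/\pi$ is rational and $h$ has quadratic growth. Part (iii) shows that formal series cannot be avoided in (i). Its proof follows the use of localized eigenfunctions and Baire's theorem by Muha et al. (2026) for an uncontrolled heat-wave system.

**Proof.** Part (i) is Example 1°.

For (ii) we use the observability of the Schrödinger equation. For every nonempty open subset $\omega_0$ of the cube,

$$|\varphi|^2\le c\int_0^1\int_{\omega_0}|e^{itA}\varphi|^2\,dx\,dt,\quad\forall\varphi\in L^2(\Omega).$$

This follows by odd reflection from the same inequality on flat tori (Jaffard (1990), Komornik (1992), Anantharaman and Macià (2014)). Choose $\omega_0$ on which $|m|$ has a positive lower bound. We pass to a resolvent estimate in the usual way (cf. Miller (2005)). For real $\lambda$ we have $|e^{itA}\varphi-e^{it\lambda}\varphi|\le t|(A-\lambda)\varphi|$, and so

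$$|\varphi|\le c\,(|(A-\lambda)\varphi|+|m\varphi|),\quad\forall\varphi\in D(A),$$

uniformly in $\lambda$. Taking $\lambda=\mu_k^2$, we see that $(A,B)$ is $p$-closed.

For (iii), let $j_l$ be the first positive zero of the Bessel function $J_l$, and recall that $j_l/l\to1$. The function $S(r)=J_l(j_lr)$ is positive on $(0,1)$ and satisfies $(r\,d/dr)^2S=(l^2-j_l^2r^2)S$. Take $r_0<r_1<r_2<1$ with $m=0$ for $r>r_0$. There is $\alpha>0$ such that $l^2-j_l^2r_2^2\ge\alpha^2l^2$ for large $l$. Comparison with $r^{\alpha l}$ gives

$$S(r)\le(r/r')^{\alpha l}S(r'),\quad0<r\le r'\le r_2 .$$

Hence the normalized eigenfunction $\varphi_l$ proportional to $S(r)e^{il\vartheta}$ satisfies $|m\varphi_l|\le c(r_0/r_1)^{\alpha l}$.

For each $l_0$, consider the periods $T$ such that $|j_l^2-\mu_k^2|<e^{-l}$ for some $l\ge l_0$ and $k\ge1$. They form an open set, which is dense because it contains all the points $2k\pi/j_l$ with $l\ge l_0$. Let $T$ belong to all these sets. Eigenfunctions are analytic in $\Omega$, so $N_k=\{0\}$ and $M_k\ge1/[\varphi_l]_k$. For the pairs $(k,l)$ in question, $k$ is comparable to $l$. Therefore $M_k\ge e^{ck}$ for infinitely many $k$, and Corollary 1 applies. $\square$

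The pointwise constraint $|u(x,t)|\le1$ has empty interior in $L^2(\Omega)$. One may ask whether interiority in $L^\infty$ can replace (jj), at least when $m\equiv1$. We show that in general it cannot.

**Theorem 4** *Let $m\equiv1$ and $T=2\pi$. There are a bounded Lipschitz domain $\Omega\subset\mathbb R^3$, a function $f\in C(\overline Q)$ with $|f|\le1/2$, and $z_d\in C([0,T];L^2(\Omega))$ with the following property. The problem*

$$\operatorname{Min}\Big\{\frac12\int_Q(y-z_d)^2dx\,dt;\ \ (y,u)\text{ solves (22)},\ |u|\le1\text{ a.e. in }Q\Big\} \tag{23}$$

*has an optimal pair $(y^*,u^*)$, but no $p\in L^1(Q)$ satisfies the adjoint equation*

$$\int_Qp\,(\psi_{tt}-\Delta\psi)\,dx\,dt=\int_Q(z_d-y^*)\psi\,dx\,dt \tag{24}$$

*for all $T$-periodic $\psi\in C^2(\overline\Omega\times\mathbb R)$ vanishing on $\partial\Omega\times\mathbb R$.*

Note that the admissible pair $(0,-f)$ satisfies the constraint with margin $1/2$.

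**Proof.** *Step 1. The domain.* For $a>0$ put $\beta=(4a(a+\pi))^{-1/2}$, $r=(x_1^2+x_2^2)^{1/2}$ and $s=r-a$. Let

$$\Omega=\{x\in\mathbb R^3;\ 0<s<\pi,\ 0<x_3<\pi/\beta\},\qquad q(s)=\beta^2-\frac1{4(a+s)^2}.$$

The choice of $\beta$ ensures that $\int_0^\pi q\,ds=0$. For $l\ge1$ we have

$$-\Delta\big(r^{-1/2}\varphi(s)\sin l\beta x_3\big)=r^{-1/2}\big(-\varphi''+q\varphi+(l^2-1)\beta^2\varphi\big)\sin l\beta x_3 . \tag{25}$$

Let $\lambda_k,\varphi_k$, $k\ge1$, be the Dirichlet eigenvalues and eigenfunctions of $-d^2/ds^2+q$ on $(0,\pi)$, with $\int_0^\pi\varphi_k^2ds=\pi/2$ and $\varphi_k'(0)>0$. By Pöschel and Trubowitz (1987, Chapter 2),

$$\lambda_k=k^2+O(1),\qquad\varphi_k(s)=\sin ks+O(1/k)\ \text{ uniformly in }s. \tag{26}$$

The functions $e_{kl}=r^{-1/2}\varphi_k(s)\sin l\beta x_3$ are uniformly bounded and have equal norms. They form an orthogonal basis of the axially symmetric functions in $L^2(\Omega)$, and

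$$Ae_{kl}=\lambda_{kl}e_{kl},\qquad\lambda_{kl}=\lambda_k+(l^2-1)\beta^2 .$$

Hardy's inequality gives $\lambda_k>\beta^2$. Hence $\lambda_{kl}\ge c(k^2+l^2)$ for fixed $a$, and $\lambda_{kl}\to\infty$ as $a\to0$. Since $\lambda_k$ is simple, each $\lambda_{kl}$ is a real analytic function of $a$ (Kato (1976), Chapter VII), and it is not constant. Avoiding a countable set, we fix $a$ such that

$$\lambda_{kl}\ne j^2,\quad\forall j,k,l\ge1. \tag{27}$$

*Step 2. An admissible pair.* Let $\sigma(t)=\operatorname{sign}\sin t$ and $\psi_{jkl}=e_{kl}\sin jt$. By (26),

$$\sigma=\sum_{j,k,l\ge1}c_{jkl}\psi_{jkl}\ \text{ in }L^2(Q),\qquad|c_{jkl}|\le c/(jkl).$$

Let $\mathcal R$ be the set of indices with $|\lambda_{kl}-j^2|<1$. For each $(k,l)$ it contains at most one $j$, and then $2j^2>\lambda_{kl}\ge ckl$. Therefore

$$\sum_{\mathcal R}|c_{jkl}|\le c\sum_{k,l}(kl)^{-3/2}<\infty .$$

Removing finitely many indices from $\mathcal R$, we obtain a set $\mathcal R'$ such that $f=-\sum_{\mathcal R'}c_{jkl}\psi_{jkl}$ is continuous and $|f|\le1/2$. By (27), the divisors $\lambda_{kl}-j^2$ are bounded away from zero outside $\mathcal R'$. Hence $\mathcal Ly^*=\sigma+f$ has a solution $y^*\in D(\mathcal L)$. We put $u^*=\sigma$.

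*Step 3. A singular adjoint state.* We use the first two terms of a progressing wave expansion. The function $b(s)=(2s)^{-1}\int_0^sq$ is smooth on $[0,\pi]$, with $(2sb)'=q$ and $b(\pi)=0$. Let $G(t,s)=\min(t,s)(\pi-\max(t,s))$, and fix $K$ with $|b(s)|\le K(\pi-s)$.

For $0<s<\pi$, let $\tau_s$ be the odd $2\pi$-periodic measure in $t$ which on $(0,\pi)$ equals

$$\delta_s+\big(t\,b(s)1_{\{t<s\}}+KG(t,s)\big)dt .$$

By the choice of $K$ it is nonnegative on $(0,\pi)$, so $|\tau_s|=\sigma\tau_s$. Its mass over a period is bounded in $s$. Its sine coefficients are

$$P_j(s)=\int_0^\pi\sin jt\,d\tau_s=\sin js+b(s)I_j(s)+K\pi j^{-2}\sin js,\qquad I_j(s)=\int_0^st\sin jt\,dt .$$

They are smooth, vanish at $s=0$ and $s=\pi$, and satisfy $P_j=\sin js+O(1/j)$. Using $I_j'=s\sin js$, $I_j''+j^2I_j=2\sin js$ and $(2sb)'=q$, we find

$$-P_j''+(q-j^2)P_j=(qb-b'')I_j+K\pi j^{-2}q\sin js=\int_0^\pi\Theta(t,s)\sin jt\,dt, \tag{28}$$

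where $\Theta=(qb-b'')\,t\,1_{\{t<s\}}+KqG$.

Extend $\Theta$ to an odd $2\pi$-periodic function of $t$, and set

$$\chi=r^{-1/2}\sin\beta x_3,\qquad\zeta=\chi\Theta,\qquad z_d=y^*+\zeta .$$

Both $\zeta$ and $y^*$ are continuous in $t$ with values in $L^2(\Omega)$. By (25) and (28), the Fejér means $p^N=\chi\,(F_N*\tau_s)$ belong to $D(\mathcal L)$ and satisfy $\mathcal Lp^N=F_N*\zeta$.

*Step 4. Optimality.* Let $(y,u)$ be admissible in (23). Since $\mathcal L$ is self-adjoint, $|u|\le1$ and $\chi>0$,

$$\begin{aligned}\int_Q(F_N*\zeta)(y-y^*)\,dx\,dt&=\int_Qp^N(u-\sigma)\,dx\,dt\le\int_Q(|p^N|-\sigma p^N)\,dx\,dt\\&\le\int_\Omega\chi\int_0^{2\pi}(\sigma-F_N*\sigma)\,d\tau_s\,dx .\end{aligned}$$

The functions $F_N*\sigma$ converge boundedly to $\sigma$, so the right hand side tends to zero. Thus $\int_Q(z_d-y^*)(y-y^*)\,dx\,dt\le0$, which means that $(y^*,u^*)$ is optimal.

*Step 5. Nonexistence of $p$.* Suppose that $p\in L^1(Q)$ satisfies (24). Taking $\psi=\psi_{kk1}$ and using (28), we get

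$$(\lambda_k-k^2)\int_Qp\,\psi_{kk1}\,dx\,dt=\frac{2\pi^2}{\beta}(\lambda_k-k^2)\int_0^\pi P_k\varphi_k\,ds .$$

By (27) we may divide by $\lambda_k-k^2$. Then (26) shows that $\int_Qp\,\psi_{kk1}\,dx\,dt\to\pi^3/\beta$. But $\{\psi_{kk1}\}$ is a uniformly bounded orthogonal sequence, so these integrals tend to zero for every $p\in L^2(Q)$, and by density for every $p\in L^1(Q)$. This is a contradiction. $\square$

**Remark.** The domain in Theorem 4 has edges and the target depends on time. We do not know whether the same failure occurs in a smooth domain, in dimension two, or for costs independent of $t$.
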